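# Lifting Lowers Barriers: A Sharp Bound for the Max-Min Reformulation of Convex–Non-concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex–non-concave min-max problem with $d$ minimizing variables can be rewritten as the maximization of a function $G$ of $d+1$ copies of the maximizing variable. The EXOTIC algorithm of Maheshwari, Pimpalkhare and Chatterjee searches this function globally. We ask how the landscape of $G$ compares with that of the original objective $f$.

We measure a landscape by its barrier height: how far a path between two points may be forced to descend below the lower of them. We prove that the barrier height of $G$ is at most
$$\frac{2}{\lceil 2(d+2)/3\rceil}\le\frac{3}{d+2}$$
times the largest barrier height of a slice $f(x,\cdot)$, and that the factor on the left is optimal for every $d$. The bound involves neither smoothness nor the range of $f$.

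We also treat an arbitrary number $k$ of copies. No factor exists when $k<(d+2)/2$. Between $k=(d+2)/2$ and $k=d+2$, the optimal factor falls linearly from one to zero, up to an error of $1/(d+2)$. As an application, we obtain a cooling constant for simulated annealing on the reformulated problem.

## 1. Introduction

Consider the problem
$$\min_{x\in X}\max_{y\in Y}f(x,y),$$
where $X\subset\mathbb R^d$ and $f$ is convex in $x$ but need not be concave in $y$. Although minimum and maximum cannot be exchanged, Helly's theorem shows that $d+1$ well-chosen points of $Y$ determine the optimal value [12]. That value is therefore the maximum of
$$G(y_1,\dots,y_{d+1})=\min_{x\in X}\max_i f(x,y_i).$$
Das, Aravind, Cherukuri and Chatterjee [5] built a method for convex semi-infinite programs on this principle, using simulated annealing for the outer maximization; see also [15]. Maheshwari, Pimpalkhare and Chatterjee [13] maximize $G$ by an optimistic tree search called EXOTIC, and they show that $G$ inherits Lipschitz continuity from $f$.

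Does $G$ also inherit the valleys that separate the local maxima of $f(x,\cdot)$? It could plausibly have much deeper ones. When one of $d+1$ well-placed points moves, the minimizer $x$ may jump, and $G$ may collapse even though the moving point stays high on its original slice. We show that the reformulation in fact makes the worst valley shallower by a factor proportional to $d$.

Two lines of work are close to this question.

**(R1)** In the study of neural networks, two solutions are joined by freeing one unit and moving it while the others hold the output. This costs nothing above a dimension threshold [18], and below it one pays for the units that are dropped [8, 11]. Wdowinski [19] proves reconfiguration versions of the colorful Helly and Carathéodory theorems for finite families. For $G$, dropping points costs their weight times the range of $f$, and the range can be arbitrarily large compared with the depth of any valley.

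**(R2)** Minimax equalities and hidden convexity have been derived from connected level sets [16, 20], from the absence of non-global local extrema [2], and from continuous selections of maximizers [4]. These results concern the optimal value under qualitative hypotheses.

We know of no earlier bound on the valleys of $G$ in terms of the valleys of $f$ alone. Our contributions are as follows.

**(A)** We find the exact worst-case ratio between the barrier height of $G$ and that of the slices $f(x,\cdot)$. It equals $2/\lceil2(d+2)/3\rceil$ (Theorem 3.1).

**(B)** We determine the corresponding ratio for every number $k$ of copies, up to an additive error of $1/(d+2)$ (Theorem 3.2).

**(C)** The main tool is a rule under which one coordinate can stand in for two points of $Y$, at a cost governed by the barriers of the slices (Proposition 3.7).

**(D)** We construct extremal problems in which $f$ is affine in $x$ and $Y$ is a cube (Proposition 4.1), and we apply the upper bound to simulated annealing (Corollary 4.2).

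**Notations.** We write $[a:b]=\{a,a+1,\dots,b\}$. For a probability vector $\nu$, we write $\operatorname{supp}\nu$ for its support and $\nu(J)=\sum_{j\in J}\nu_j$. Norms and distances are Euclidean unless indicated otherwise.

## 2. The Reformulation and Its Barrier Height

Let $d\ge1$. Throughout, we assume that

1. $X\subset\mathbb R^d$ is nonempty, compact and convex;
2. $Y\subset\mathbb R^{d_y}$ is nonempty, compact and path-connected;
3. $f:\mathbb R^d\times Y\to\mathbb R$ is continuous, and $f(\cdot,y)$ is convex for each $y$.

Put $\Phi(x)=\max_{y\in Y}f(x,y)$ and $v=\min_X\Phi$. For $k\ge1$ and $w=(y_1,\dots,y_k)\in Y^k$, define
$$G_k(w)=\min_{x\in X}\max_{i\in[1:k]}f(x,y_i).$$
EXOTIC maximizes $G=G_{d+1}$, and $\max G=v$ by [13, Proposition 2.1].

**Definition 2.1.** Let $g$ be a continuous function on a compact path-connected space. Its *barrier height* $\beta(g)$ is the infimum of all $b\ge0$ such that any two points $z,z'$ are joined by a path on which
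$$g\ge\min\{g(z),g(z')\}-b .$$
The *slice barrier* of the min-max problem is $\Delta=\sup_{x\in X}\beta(f(x,\cdot))$.

Concave functions have barrier height zero. In general, $\beta(g)$ bounds the descent needed to reach a global maximizer from any starting point. For smooth functions on closed manifolds, it is the exponent that governs the spectral gap of Langevin dynamics at low temperature [10].

**Definition 2.2.** Let $\mathsf C(d,k)$ be the least constant $C\ge0$ such that $\beta(G_k)\le C\Delta$ for all problems satisfying assumptions 1–3, with any $d_y$. If there is no such constant, put $\mathsf C(d,k)=\infty$.

*Remark 2.3.* In [13], $X$ is only closed and convex, and each $f(\cdot,y)$ is coercive. Our upper bounds cover that setting. Fix $x_0\in X$. For each $y$, there is a sphere centered at $x_0$ on which $f(\cdot,y)>\Phi(x_0)$. This inequality persists for nearby $y$, and by convexity it holds outside the sphere. Since $Y$ is compact, one ball contains all minimizers in the definition of $G_k$. Intersecting $X$ with this ball preserves $G_k$ and does not increase $\Delta$. Conversely, adding $\operatorname{dist}(x,X)^2$ makes any of our problems coercive without changing it on $X$.

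## 3. Main Results

### 3.1. Barrier Bounds

We begin with the objective of EXOTIC.

**Theorem 3.1.** *For every $d\ge1$,*
$$\mathsf C(d,d+1)=\frac{2}{\lceil 2(d+2)/3\rceil}.$$
*In particular, every problem satisfies $\beta(G)\le 3\Delta/(d+2)$.*

For $d=1,\dots,7$ the constant is $1,\frac23,\frac12,\frac12,\frac25,\frac13,\frac13$. The next result places it among all choices of $k$.

**Theorem 3.2.** *Let $d,k\ge1$.*

*(i) If $2k\le d+1$, then $\mathsf C(d,k)=\infty$. Indeed, some problem has $\Delta=0$ and $\beta(G_k)>0$.*

*(ii) If $(d+2)/2\le k\le d+1$ and $r=d+2-k$, then*
$$\frac{2r}{d+2}\le \mathsf C(d,k)\le\min\Big\{1,\frac{2r+1}{d+2}\Big\}.$$

*(iii) If $k\ge d+2$, then $\mathsf C(d,k)=0$.*

Both theorems are proved in Appendix D.

*Remark 3.3.* Part (iii) follows from the known spare-unit argument of (R1) and is included for completeness. We do not determine the exact constant for all $k$ in part (ii). For $k\le d$, the maximum of $G_k$ may be smaller than $v$.

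### 3.2. Analysis

The upper bounds have three ingredients. Fix two tuples
$$w=(y_1,\dots,y_k),\qquad w'=(y_{k+1},\dots,y_{2k}),$$
and put $t=\min\{G_k(w),G_k(w')\}$. Call a probability vector $\nu$ on $[1:2k]$ a *certificate* if
$$\sum_j\nu_jf(x,y_j)\ge t\qquad\text{for all }x\in X.$$
The first ingredient is the usual exchange of bases in linear programming.

**Proposition 3.4.** *There are certificates $\nu^0,\dots,\nu^L$ with $\operatorname{supp}\nu^0\subset[1:k]$ and $\operatorname{supp}\nu^L\subset[k+1:2k]$. Each support has at most $d+1$ elements, and the union of two consecutive supports has at most $d+2$.*

See Appendix A for the proof. The second ingredient selects heavy parts of two consecutive certificates that almost coincide. A similar selection at weight one half appears in the study of agreeable sets [14].

**Lemma 3.5.** *Let $1\le m\le n-1$, and let $\theta$ be the smallest fraction with denominator at most $n-1$ such that $\theta\ge m/n$. Let $\lambda,\mu$ be probability vectors on an $n$-element set, each having a zero entry. Then there are $m$-element sets $J,J'$ with*
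$$\lambda(J)\ge\theta,\qquad\mu(J')\ge\theta,\qquad|J\cup J'|\le m+1 .$$

See Appendix B for the proof. The third ingredient compensates for the points that this selection discards.

**Definition 3.6.** Let $r=d+2-k$, suppose $1\le r\le k$, and fix a level $s\in\mathbb R$. The *symbols* are the indices $1,\dots,2k$ and $r$ *wildcards* $\star_1,\dots,\star_r$. A *word* is a $k$-tuple of symbols.

- A set of symbols is *safe* if it contains every wildcard and, for every $x\in X$ with $\Phi(x)<s+\Delta$, it contains an index $j$ with $f(x,y_j)\ge s$.
- Two words are *adjacent* if the symbols in the positions where they agree form a safe set.
- A word $u$ *represents* $w$ if each $u_i$ is either $i$ or a wildcard, and for every $x\in X$ some position $i$ satisfies
$$u_i=i\ \text{ and }\ f(x,y_i)\ge s,\qquad\text{or}\qquad u_i\text{ is a wildcard and }f(x,y_i)\ge s+\Delta .$$
Representation of $w'$ is defined in the same way, with the symbol $k+i$ and the point $y_{k+i}$ in position $i$.

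**Proposition 3.7.** *Let $u^0,\dots,u^N$, with $N\ge1$, be words such that consecutive words are adjacent, $u^0$ represents $w$, and $u^N$ represents $w'$. Then for every $s'<s$, the tuples $w$ and $w'$ are joined by a path in $\{G_k>s'\}$.*

See Appendix C for the proof.

*Remark 3.8.* A safe set needs to hold the level $s$ only where $\Phi<s+\Delta$. There, a discarded point of weight $\nu_j$ costs at most $\nu_j\Delta$, whatever the range of $f$. For $k=d+1$, one position holds the wildcard and one is kept free for exchanges. The other $d-1$ positions hold all but the three lightest of the $d+2$ points involved in an exchange. This explains the factor $3/(d+2)$.

*Remark 3.9.* The proof of Proposition 3.7 uses two classical ideas. The first is to let a local section with connected fibers serve two color classes of a fine cover, as in Schwarz's bound on the genus of a fiber space [17]. The second is to turn a continuous reply $y(x)$ into a single good point by a fixed-point argument, as in Fan's inequality [7]; related uses of sections appear in [1, 4].

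## 4. Examples and Applications

### 4.1. Hand-crafted Example

Let $n=d+2$, and split $[1:n]$ into nonempty sets $A,B$ of sizes $a,b$. Let $E\subset\mathbb R^n$ be the span of the indicator vectors $\mathbf 1_A,\mathbf 1_B$, and identify $E^\perp$ with $\mathbb R^d$.

Write points of $Y=[0,1]^n\times[0,1]$ as $y=(p,h)$. Let $\Gamma\subset Y$ consist of all *edges* $[e_l,e_{l'}]\times\{0\}$ of the standard simplex and all *masts* $\{e_l\}\times[0,1]$. For $R>0$, put
$$X=\{x\in E^\perp:\|x\|\le R\},\qquad f(x,y)=\langle x,p\rangle+h-(R+1)\operatorname{dist}(y,\Gamma).\tag{4.1}$$

**Proposition 4.1.** *(i) Suppose $a,b\le k\le d+1$, and let $r=n-k$. Let $i_A,i_B$ be positive integers such that $i_A+i_B=2r+1$ and $\kappa:=\min\{i_A/a,\ i_B/b\}\le1$. Then problem (4.1) has $\Delta\le1$ for every $R$, and*
$$\liminf_{R\to\infty}\beta(G_k)\ge\kappa .$$

*(ii) Suppose $a=2k$ and $b=1$, and restrict $Y$ to its face $h=0$. Then $\Delta=0$ and $\beta(G_k)>0$.*

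See Appendix E for the proof.

### 4.2. Application to Simulated Annealing

Let $Y=[0,1]^{d_y}$, and let $f(x,\cdot)$ be $L_f$-Lipschitz in the maximum norm for all $x\in X$. Then so is $G$. Consider the regular grid of mesh $\delta$ in $Y^{d+1}$, where $1/\delta$ is an integer. At step $j\ge1$, the annealing chain at $z_j$ proposes a uniformly chosen nearest neighbor $z'$ and accepts it with probability
$$\min\{1,\ \exp((G(z')-G(z_j))/\vartheta_j)\}.$$

**Corollary 4.2.** *If $\vartheta_j=c/\log(j+1)$ with $c>3\Delta/(d+2)+L_f\delta$, then from every starting point*
$$\Pr\big[G(z_j)\ge v-L_f\delta\big]\to1 .$$

See Appendix F for the proof. The corollary concerns the cooling schedule only. It gives no bound on running time, and the grid grows with $d$.

### 4.3. Application to Multi-player Games

In the security-value problem of [13, Section 4.3], a player with $q\ge2$ actions minimizes over a simplex of dimension $d=q-1$. The opponents maximize over a product of simplices. The reformulation with $q$ opponent profiles is exact, and its barrier height is at most $3\Delta/(q+1)$ by Theorem 3.1. If the simplex is instead regarded as a subset of $\mathbb R^q$, the reformulation uses $q+1$ profiles, and its barrier height is zero by Theorem 3.2(iii).

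## Appendix A. Proof of Proposition 3.4

Let $x^*$ attain the minimum defining $G_k(w)$. The optimality conditions give subgradients $g_i\in\partial_xf(x^*,y_i)$ and a probability vector $\lambda$ on $[1:k]$ with two properties. First, $\lambda$ is supported on indices with $f(x^*,y_i)=G_k(w)$. Second, $\bar g=\sum_i\lambda_ig_i$ satisfies $\langle\bar g,x-x^*\rangle\ge0$ on $X$. The affine functions
$$\ell_i(x)=f(x^*,y_i)+\langle g_i-\bar g,\ x-x^*\rangle,\qquad i\in[1:k],$$
then satisfy $\ell_i\le f(\cdot,y_i)$ on $X$ and $\sum_i\lambda_i\ell_i\equiv G_k(w)$. Define $\ell_{k+1},\dots,\ell_{2k}$ from $w'$ in the same way.

Let $P$ be the polytope of probability vectors $\nu$ on $[1:2k]$ with $\sum_j\nu_j\nabla\ell_j=0$. For $\nu\in P$, the function $\sum_j\nu_j\ell_j$ is a constant, which we call the value of $\nu$. The value is linear in $\nu$, and every point of value at least $t$ is a certificate.

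The polytope $P$ is cut out of the nonnegative orthant by $d+1$ equations. Hence a vertex has at most $d+1$ nonzero entries, and a point of an edge has at most $d+2$.

The face of $P$ supported on $[1:k]$ contains $\lambda$, so it has a vertex of value at least $t$. The same holds for the face supported on $[k+1:2k]$. From each of these two vertices, an edge path of nondecreasing value leads to the face of maximal value. The graph of that face is connected. The vertices of the resulting path are the required certificates. ∎

## Appendix B. Proof of Lemma 3.5

Order the ground set so that $\lambda_1\ge\dots\ge\lambda_n=0$. Call a set independent if, for every $l\in[1:n]$, it contains at most $\lfloor ml/n\rfloor$ of the last $l$ elements. Capacity constraints on nested sets define a matroid. Let $\operatorname{rk}_\lambda$ be its rank function.

Every set $D$ satisfies
$$\operatorname{rk}_\lambda(D)\ge\lfloor m|D|/n\rfloor .$$
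To see this, list $D$ from last to first, and select its $j$-th element whenever $\lfloor mj/n\rfloor>\lfloor m(j-1)/n\rfloor$. The selected set is independent and has the stated size. In particular, the bases have $m$ elements.

For $l\le n-1$, a basis $J$ contains at least
$$m-\lfloor m(n-l)/n\rfloor=\lceil ml/n\rceil\ge\theta l$$
of the first $l$ elements, by the definition of $\theta$. Since $\lambda_n=0$, summation by parts gives
$$\lambda(J)=\sum_{l=1}^{n-1}(\lambda_l-\lambda_{l+1})\,|J\cap[1:l]|\ \ge\ \theta\sum_{l=1}^{n-1}(\lambda_l-\lambda_{l+1})\,l=\theta .$$

Construct a second matroid from $\mu$. By Edmonds' matroid intersection theorem [6], the largest common independent set has size
$$\min_D\big(\operatorname{rk}_\lambda(D)+\operatorname{rk}_\mu(D^c)\big)\ge\min_{0\le l\le n}\big(\lfloor ml/n\rfloor+\lfloor m(n-l)/n\rfloor\big)\ge m-1 .$$
Extend such a set to a basis $J$ of the first matroid and to a basis $J'$ of the second. ∎

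## Appendix C. Proof of Proposition 3.7

We use Browder's theorem [3] in the following form: if $\Psi:X\times[0,N]\to X$ is continuous, then $\{(x,\tau):\Psi(x,\tau)=x\}$ has a connected subset that meets both $X\times\{0\}$ and $X\times\{N\}$.

Put $Q=X\times[0,N]$ and $\varepsilon=(s-s')/4$. We call the second coordinate of $Q$ time, and open sets are taken relative to $Q$. Choose $\rho\in(0,1/4)$ such that
$$|f(x,y)-f(x',y)|<\varepsilon\quad\text{for all }y\in Y\text{ and }x,x'\in X\text{ with }\|x-x'\|\le\rho .$$
The same estimate then holds for $\Phi$.

Steps 1–4 construct an open cover $V_1,\dots,V_k$ of $Q$ and continuous maps $\sigma_i:V_i\to Y$ such that
$$f(x,\sigma_i(x,\tau))>s'\quad\text{on }V_i,\tag{C.1}$$
$$\sigma_i(x,0)=y_i\ \text{ and }\ \sigma_i(x,N)=y_{k+i}\quad\text{wherever these are defined.}\tag{C.2}$$
Step 5 extracts the path.

**Step 1: reserved regions.** For a position $i$ and a symbol $a$, let $T_{i,a}\subset[0,N]$ be the union of the points $l$ with $u^l_i=a$ and the intervals $[l,l+1]$ with $u_i^l=u_i^{l+1}=a$. For fixed $i$, the sets belonging to different symbols are at distance at least $1$. By adjacency,
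$$\{a:\tau\in T_{i,a}\text{ for some }i\}\quad\text{is safe for every }\tau\in[0,N].\tag{C.3}$$

Give position $i$ the following open *reserved regions*, each labelled by a point of $Y$.

- For each index $j$ with $T_{i,j}\neq\emptyset$, the *ordinary* region $\{f(x,y_j)>s-\varepsilon,\ \operatorname{dist}(\tau,T_{i,j})<1/4\}$, labelled $y_j$.
- If $u_i^0$ is a wildcard, the *terminal* region $\{f(x,y_i)>s+\Delta-\varepsilon,\ \tau<1/4\}$, labelled $y_i$.
- If $u_i^N$ is a wildcard, the *terminal* region $\{f(x,y_{k+i})>s+\Delta-\varepsilon,\ \tau>N-1/4\}$, labelled $y_{k+i}$.

Distinct regions of the same position are separated in time by at least $1/2$.

**Step 2: cells.** Since $Q\subset\mathbb R^{d+1}$, it has a finite cover by nonempty open *cells* $O_\alpha$ of diameter at most $\rho$, colored with $d+2$ colors so that distinct cells of one color are disjoint. For example, finely triangulate a box containing $Q$ and take the open vertex stars of the barycentric subdivision. Color the star of a barycenter by the dimension of its face, and intersect it with $Q$.

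As $d+2=k+r$, we can name the colors after the $k$ positions and the $r$ wildcards. Call a cell *wild* if its color is a wildcard. Delete each wild cell on which $\Phi<s+\Delta$ everywhere. In every remaining cell choose a point $(x_\alpha,\tau_\alpha)$, requiring $\Phi(x_\alpha)\ge s+\Delta$ if the cell is wild.

Each cell receives an *owner*. A cell of color $i$ is owned by position $i$. A wild cell of color $\star$ is owned by one position $i$ with $\tau_\alpha\in T_{i,\star}$, which exists by (C.3). Two wild cells with the same owner are disjoint: either they have the same color, or their chosen times differ by at least $1$. Thus a point lies in at most two cells owned by $i$, one of color $i$ and one wild.

Each cell also receives a *label* $z_\alpha\in Y$. A cell meets at most one reserved region of its owner. If it meets one, it takes the label of that region. Otherwise $z_\alpha$ is a maximizer of $f(x_\alpha,\cdot)$. Since $u^0$ represents $w$, we have $\Phi\ge s$ on $X$. In both cases, therefore,
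$$f(x,z_\alpha)>s-2\varepsilon\qquad\text{for }(x,\tau)\in O_\alpha.\tag{C.4}$$

**Step 3: overlapping cells.** Suppose that a cell $O_\alpha$ of color $i$ and a wild cell $O_\gamma$ owned by $i$ share a point $(\bar x,\bar\tau)$. Both cells lie within time $2\rho<1/2$ of $\tau_\gamma$, and $\tau_\gamma\in T_{i,\star}$ for a wildcard $\star$. Hence neither cell meets an ordinary region of position $i$.

Each of the two labels is consequently a terminal label or a maximizer. Moreover, $\Phi(x_\gamma)\ge s+\Delta$, and so $\Phi(x_\alpha)>s+\Delta-2\varepsilon$. In all cases,
$$\min\{f(\bar x,z_\alpha),\ f(\bar x,z_\gamma)\}>s+\Delta-3\varepsilon .$$
By the definition of $\Delta$, there is a path $\pi_{\alpha\gamma}:[0,1]\to Y$ from $z_\alpha$ to $z_\gamma$ on which $f(\bar x,\cdot)>s-3\varepsilon$. Fix one such path for each overlapping pair, taking the constant path when the labels coincide. Then
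$$f(x,\pi_{\alpha\gamma}(\xi))>s-4\varepsilon=s'\qquad\text{for }(x,\tau)\in O_\alpha\cap O_\gamma,\ \xi\in[0,1].\tag{C.5}$$

**Step 4: the maps $\sigma_i$.** Put $\phi_\alpha(q)=\operatorname{dist}(q,Q\setminus O_\alpha)$. If $q$ lies in exactly one cell owned by $i$, let $\sigma_i(q)$ be the label of that cell. If it lies in two such cells $O_\alpha,O_\gamma$, named as in Step 3, let
$$\sigma_i(q)=\pi_{\alpha\gamma}\Big(\frac{\phi_\gamma(q)}{\phi_\alpha(q)+\phi_\gamma(q)}\Big).$$
This map is continuous on the union of the cells owned by $i$, because there are finitely many cells and each $\phi_\alpha$ vanishes on the boundary of its cell.

At a point of a reserved region of position $i$, all cells owned by $i$ that contain the point carry the label of that region. So $\sigma_i$, where already defined, equals that label. We may therefore extend $\sigma_i$ to each reserved region by its label. Let $V_i$ be the resulting open domain. The extended map is continuous. It satisfies (C.1) by (C.4), (C.5) and the definition of the regions.

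The sets $V_i$ cover $Q$. If $\Phi(x)\ge s+\Delta$, then no cell containing $(x,\tau)$ was deleted. If $\Phi(x)<s+\Delta$, then $(x,\tau)$ lies in an ordinary region by (C.3).

Finally, each position $i$ has exactly one reserved region whose time range contains $0$, and its label is $y_i$. These $k$ regions cover $X\times\{0\}$, because $u^0$ represents $w$. Remove from $V_i$ the points of $X\times\{0\}$ that lie outside this region of position $i$, and do the same at time $N$. The sets $V_i$ remain an open cover, and now (C.2) holds.

**Step 5: the path.** Let $(\lambda_i)$ be a continuous partition of unity subordinate to $(V_i)$. For $q=(x,\tau)\in Q$, put $I(q)=\{i:\lambda_i(q)>0\}$ and
$$H_q(x')=\sum_{i\in I(q)}\lambda_i(q)f(x',\sigma_i(q)),\qquad \Psi(q)=\operatorname*{argmin}_{x'\in X}\big(H_q(x')+\|x'-x\|^2\big).$$
The function $H_q(x')$ is jointly continuous and is convex in $x'$. Hence the minimizer is unique and $\Psi$ is continuous. Let $K\subset Q$ be the connected set given by Browder's theorem.

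If $q=(x,\tau)\in K$, then $\Psi(q)=x$, so $x$ minimizes the convex function $H_q$ over $X$. By (C.1),
$$\min_{x'\in X}\max_{i\in I(q)}f(x',\sigma_i(q))\ \ge\ \min_XH_q=H_q(x)>s'.\tag{C.6}$$
For $q\in Q$, let $W_q$ be the set of tuples in $Y^k$ whose $i$-th entry is $\sigma_i(q)$ for every $i\in I(q)$. It is path-connected because $Y$ is. For $q\in K$, it lies in a single path component of $\{G_k>s'\}$ by (C.6).

This component is locally constant on $K$. Indeed, fix $q\in K$ and write $I=I(q)$. By continuity, $q$ has a convex neighborhood $D$ in $Q$ such that every $q'\in D$ satisfies $I\subset I(q')$ and
$$\min_{x'\in X}\max_{i\in I}f(x',\sigma_i(q'))>s' .$$
The tuples whose entries in $I$ equal $(\sigma_i(q'))_{i\in I}$ for some $q'\in D$ form a path-connected subset of $\{G_k>s'\}$. This subset contains $W_{q'}$ for every $q'\in D$.

Since $K$ is connected, the component is the same for all $q\in K$. By (C.2), we have $w\in W_q$ when $q$ has time $0$, and $w'\in W_q$ when $q$ has time $N$. The set $K$ contains points of both kinds. ∎

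## Appendix D. Proof of Main Results

We need one rearrangement fact.

**Lemma D.1.** *Let $S$ be a set of at most $k-1$ letters from some alphabet. Any two $k$-tuples that contain all letters of $S$ are joined by a finite sequence of $k$-tuples in which consecutive tuples agree on positions that together carry all letters of $S$.*

*Proof.* In each of the two tuples, mark one occurrence of every letter of $S$. Unmarked positions may be overwritten freely, and there is always at least one. So a marked letter can be copied to an unmarked position and its mark transferred there.

Bring the marked letters to their target positions one at a time. If a target holds another marked letter, first move that letter to an unmarked position. Letters already in place are never disturbed. Finally, overwrite the unmarked positions. ∎

Throughout this appendix, $n=d+2$, and $w,w',t$ are as in Section 3.2.

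### D.1. Proof of Theorem 3.2(iii)

Take the certificates of Proposition 3.4, and let $S_l=\{y_j:j\in\operatorname{supp}\nu^l\}$. Every tuple containing $S_l$ has $G_k\ge t$. Since $|S_l|\le d+1\le k-1$, Lemma D.1 applies to $S_l$. Each of its steps can be performed along a path in $Y^k$ that fixes the positions of agreement. Hence the tuples containing $S_l$ form a path-connected subset of $\{G_k\ge t\}$.

Consecutive subsets intersect, because $|S_l\cup S_{l+1}|\le k$. The first contains $w$ and the last contains $w'$. Thus $\beta(G_k)=0$. ∎

### D.2. Upper Bounds in Theorems 3.1 and 3.2(ii)

Let $n/2\le k\le n-1$. Put $r=n-k$ and $m=k-r-1=n-(2r+1)$.

**Case I ($m\le0$).** Take $s=t-\Delta$. Since $\Phi\ge t$ on $X$, every set containing all wildcards is safe. The words
$$(\star_1,\dots,\star_r,\ r+1,\dots,k)\qquad\text{and}\qquad(\star_1,\dots,\star_r,\ k+r+1,\dots,2k)$$
are adjacent, and they represent $w$ and $w'$. Proposition 3.7 gives $\beta(G_k)\le\Delta$. This is the claimed bound, since $2r+1\ge n$. It also covers $d=1$ in Theorem 3.1.

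**Case II ($m\ge1$).** Let $\theta$ be as in Lemma 3.5, and take $s=t-(1-\theta)\Delta$. Call an $m$-element set $J\subset[1:2k]$ *heavy* for a certificate $\nu$ if $\nu(J)\ge\theta$. In that case, for every $x\in X$,
$$f(x,y_j)\ge s\ \text{ for some }j\in J,\qquad\text{or}\qquad f(x,y_j)\ge s+\Delta\ \text{ for some }j\in\operatorname{supp}\nu\setminus J.\tag{D.1}$$
Otherwise we would have $\sum_j\nu_jf(x,y_j)<s+(1-\nu(J))\Delta\le t$. By (D.1), the set $J\cup\{\star_1,\dots,\star_r\}$ is safe. It has $k-1$ elements.

Take the certificates of Proposition 3.4. Let $J_{\rm first}\subset[1:k]$ index $m$ largest entries of $\nu^0$. Since $\nu^0$ has at most $n-1$ nonzero entries,
$$\nu^0(J_{\rm first})\ge m/(n-1)\ge\theta .$$
Place the wildcards in $r$ of the $r+1$ positions outside $J_{\rm first}$, and place the symbol $i$ in every other position $i$. By (D.1), this word represents $w$. In the same way, $\nu^L$ yields a heavy set $J_{\rm last}$ and a word representing $w'$.

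We next join $J_{\rm first}$ to $J_{\rm last}$ through heavy sets, exchanging at most one element at a time. Any two sets that are heavy for the same certificate can be joined in this way. Indeed, each can be transformed into a fixed set of $m$ largest entries by exchanges that do not decrease its weight. To pass from $\nu^l$ to $\nu^{l+1}$, choose an $n$-element subset of $[1:2k]$ containing both supports, which is possible because $2k\ge n$. Both vectors have a zero entry in this subset, so Lemma 3.5 supplies the exchange.

Adding the wildcards gives a sequence of safe sets of size $k-1$. The union of two consecutive sets has at most $k$ elements, so some word contains both. Applying Lemma D.1 to each safe set, we obtain a sequence of adjacent words from the word representing $w$ to the word representing $w'$. Proposition 3.7 now gives
$$\beta(G_k)\le(1-\theta)\Delta\le\Big(1-\frac mn\Big)\Delta=\frac{2r+1}{n}\,\Delta .$$

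For $k=d+1$ we have $r=1$. Then $1-\theta$ is a fraction not exceeding $3/n$ whose denominator is smaller than $n$, so its numerator is at most $2$. If it is nonzero, it can be written as $2/q$ with an integer $q\ge2n/3$. Therefore $1-\theta\le2/\lceil2n/3\rceil$. ∎

### D.3. Lower Bounds

For Theorem 3.1, apply Proposition 4.1(i) with
$$a=\lceil2n/3\rceil,\qquad b=\lfloor n/3\rfloor,\qquad i_A=2,\qquad i_B=1 .$$
Since $n\ge3$, we have $b\ge1$ and $2b\le a\le n-1=k$. Hence $\kappa=2/a\le1$, which is the required constant.

For Theorem 3.2(ii), take
$$a=\lceil n/2\rceil,\qquad b=\lfloor n/2\rfloor,\qquad i_A=r+1,\qquad i_B=r .$$
Then $a,b\le k$ and $\kappa\le r/b\le1$. Moreover, $\kappa\ge\min\{2(r+1)/(n+1),\ 2r/n\}=2r/n$.

Proposition 4.1(ii) proves Theorem 3.2(i) for $d=2k-1$. For larger $d$, add variables on which $f$ does not depend. ∎

## Appendix E. Proof of Proposition 4.1

**The slices.** For $x\in X$, the function $\langle x,p\rangle+h$ is $(R+1)$-Lipschitz in $y$. Hence $f(x,\cdot)$ is nondecreasing along the segment from any point to a nearest point of $\Gamma$. Descending a mast loses at most $1$. From a point of an edge, we can move to the better endpoint and then along an edge to a fixed best vertex, without any loss.

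Thus every point $y$ is joined to that vertex by a path on which $f(x,\cdot)\ge f(x,y)-1$, and so $\Delta\le1$. On the face $h=0$, nearest points of $\Gamma$ have $h=0$ and no descent is needed, so $\Delta=0$.

**The reformulation.** Let $z\in Y^k$ have entries $z_i=(p^i,h_i)$. The minimax theorem for bi-affine functions gives
$$G_k(z)=\max_\lambda\Big[\sum_i\lambda_ih_i-R\operatorname{dist}\Big(\sum_i\lambda_ip^i,\ E\Big)-(R+1)\sum_i\lambda_i\operatorname{dist}(z_i,\Gamma)\Big],\tag{E.1}$$
where $\lambda$ ranges over probability vectors. This expression is nonincreasing in $R$. The probability vectors in $E$ are
$$\bar p(\tau)=(1-\tau)\mathbf 1_A/a+\tau\mathbf 1_B/b,\qquad\tau\in[0,1].$$

**Proof of (i).** Let $w$ consist of the tops $(e_l,1)$ of all masts with $l\in A$, repeated as needed. Define $w'$ from $B$ in the same way. By (E.1), $G_k(w)=G_k(w')=1$.

Fix $\eta\in(0,\kappa/2)$. Say that $z$ *occupies* $l$ if some entry lies on the mast at $e_l$. Say that $z$ *touches* $l$ if some entry $z_i$ lies in $\Gamma$ and has $p^i_l\ge\eta/n$. Both conditions are closed.

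Let $Z_A$ be the set of tuples that touch every element of $A$ and leave fewer than $i_A$ elements of $A$ unoccupied. Define $Z_B$ likewise. These sets are compact and independent of $R$, with $w\in Z_A$ and $w'\in Z_B$.

They are also disjoint. A tuple in both would touch all $n$ indices and occupy $M\ge n-2r+1$ of them. An entry on a mast touches one index, and any other entry touches at most two. The number of entries would therefore be at least
$$M+\frac{n-M}{2}\ge n-r+\frac12>k .$$

We claim that if $G_k(z)\ge1-\kappa+2\eta$ for all $R$, then $z\in Z_A\cup Z_B$. Let $R\to\infty$ in (E.1) and take a limit point of the optimal weights. This gives a vector $\lambda$, supported on entries in $\Gamma$, such that
$$\sum_i\lambda_ip^i=\bar p(\tau)\ \text{ for some }\tau,\qquad\sum_i\lambda_ih_i\ge1-\kappa+2\eta .$$
Only entries on masts contribute to the last sum. It is therefore at most the mass that $\bar p(\tau)$ gives to the occupied indices. If $j_A,j_B$ count the unoccupied indices in $A,B$, we obtain
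$$2\eta\le(1-\tau)\Big(\kappa-\frac{j_A}a\Big)+\tau\Big(\kappa-\frac{j_B}b\Big).$$
One of the two terms is at least $\eta$, say the first. Then $j_A<\kappa a\le i_A$, and $1-\tau\ge\eta$ because $\kappa\le1$. So $\bar p_l(\tau)\ge\eta/n$ for every $l\in A$, and $z$ touches every such $l$. Thus $z\in Z_A$, which proves the claim.

Let $Z_0$ be the compact set of tuples equidistant from $Z_A$ and $Z_B$. It is disjoint from both, and every path from $w$ to $w'$ meets it. By the claim, the compact sets $Z_0\cap\{G_k\ge1-\kappa+2\eta\}$ decrease to the empty set as $R\to\infty$. They are therefore empty for large $R$, and then $\beta(G_k)\ge\kappa-2\eta$. Let $\eta\downarrow0$.

**Proof of (ii).** Here $n=2k+1$ and $G_k\le0$. By (E.1), $G_k(z)=0$ exactly when some $\bar p(\tau)$ is a convex combination of the vectors $p^i$ with $z_i\in\Gamma$. Such a combination has at most $2k<n$ nonzero coordinates, so $\tau\in\{0,1\}$.

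If $\tau=0$, the $k$ entries are the midpoints of the edges of a perfect matching of $A$. If $\tau=1$, some entry is the vertex indexed by $B$. Thus the maximizers of $G_k$ form two disjoint nonempty compact sets. Every path between them meets their equidistant set, which is compact and on which $G_k<0$. Hence $\beta(G_k)>0$. ∎

## Appendix F. Proof of Corollary 4.2

We use Hajek's theorem [9] in the following form. Consider annealing on a finite connected graph with $\vartheta_j=c/\log(j+1)$. Suppose that from every state $z$ a global maximizer can be reached through states of value at least $G(z)-c$. Then the probability that the chain is at a global maximizer tends to one.

Let $z$ be a grid point and $z^*$ a best grid point. By Theorem 3.1 and the choice of $c$, they are joined by a path in $Y^{d+1}$ on which $G\ge G(z)-c+L_f\delta$.

The closed grid cubes that meet this path have a connected union, and intersecting cubes share a vertex. Their vertices therefore span a connected subgraph containing $z$ and $z^*$. Each of these vertices is within $\delta$ of the path in the maximum norm, so it has value at least $G(z)-c$. Hajek's theorem applies. Finally, $G(z^*)\ge\max G-L_f\delta=v-L_f\delta$. ∎
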